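# The Selective-Door Criterion without Linearity, and the Possible Biases of Partial Regression Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Shimokawa (2025) showed that, in acyclic linear structural equation models, the selective-door criterion determines when a partial regression coefficient equals the effect that bypasses the other regressors. The nonparametric case was left open. We settle it. In an acyclic graph, the same criterion is necessary and sufficient for a regression contrast to equal the controlled effect within the observed stratum. With feedback, a one-step modification is necessary and sufficient. When the criterion fails, the regression can have the wrong sign, and no other function of the same data identifies the sign unless the graph forces the effect to vanish. We also sharpen the linear theorem. Every acyclic regression problem in which the effect can be nonzero has one of four graphical types: the coefficient is exact, is attenuated toward zero, preserves only a zero effect, or does not preserve even that.

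## 1 Introduction

A regression compares units that agree on some covariates, whereas an experiment can force the covariates to stay fixed. The two comparisons may differ, especially when some covariates respond to the treatment. For acyclic linear structural equation models (SEMs), Shimokawa (2025, Theorems 3.1 and 3.7) proved that they agree under the *selective-door criterion*, and that otherwise they differ at almost every parameter point.

Two questions remain. The first, raised in the conclusion of that paper, is whether such a theorem holds without linearity. The second is what the coefficient still says when the criterion fails, since a biased coefficient may retain the correct sign.

The graph $X\to Y\to Z$ illustrates both. In a linear model, the coefficient of $X$ in the regression of $Y$ on $(X,Z)$ is the causal effect multiplied by a number in $(0,1]$. Now let $X$ and $e$ be independent and uniform on $\{0,1\}$ and $\{0,2\}$, and put

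$$Y=X+e,\qquad Z=\mathbf 1\{Y>2\}-\mathbf 1\{Y<1\}.\tag{1.1}$$

Treatment raises the outcome of every unit by one. Yet $Y=2-X+2Z$ holds exactly, so the regression coefficient is $-1$.

This paper answers both questions. First, Theorem 3.1 characterizes the causal interpretation of regression in nonparametric SEMs with hidden variables and feedback. It shows that exactness, preservation of sign, and identifiability of sign are equivalent. Second, Theorem 3.3 classifies post-treatment bias in acyclic linear SEMs. One consequence is that a coefficient whose sign is guaranteed by the graph can never overstate the effect. Finally, Theorem 3.4 extends the original linear theorem to feedback and strengthens its converse.

Besides Shimokawa (2025), the closest work is the complete adjustment criterion of Shpitser, VanderWeele and Robins (2010). It concerns total effects in acyclic graphs and forbids adjustment for mediators. Forré and Mooij (2019) gave sufficient adjustment conditions under feedback. Attenuation has been computed in particular linear structures (Goldberger, 1981; Pearl, 2013), and Peña (2023) ruled out sign reversal in singly connected diagrams. Our classification covers all acyclic mixed graphs and includes the converses.

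Section 2 defines the models and criteria, and Section 3 states the results. Section 4 compares them with related work, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

### 2.1 Model Setup

Let $G$ be a graph on a finite set $V$, with directed and bidirected edges and no self-loops. Directed cycles and unobserved vertices are allowed. A *model* on $G$ is a system

$$X_v=f_v(X_{\mathrm{PA}(v)},u_v),\qquad v\in V,$$

where $\mathrm{PA}(v)$ is the set of parents of $v$. Variables and errors take values in standard Borel spaces. The functions are Borel and need not depend on all their arguments.

**Assumption 2.1.**

(i) If $K,L\subset V$ are disjoint and no bidirected edge joins them, then $u_K$ and $u_L$ are independent.

(ii) For every $T\subset V$, and all values of the errors and of $X_{V\setminus T}$, the equations indexed by $T$ have exactly one solution.

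Condition (ii) is automatic in acyclic graphs. In general it is the requirement that the model be *simple* (Bongers et al., 2021). The solution has a Borel graph, so it is a Borel function of $u_T$ and $X_{\mathrm{PA}(T)\setminus T}$.

A *linear model* is $X_V=AX_V+u$ with $\Sigma=\operatorname{Var}(u)$ positive definite and all principal minors of $I-A$ nonzero. Entries of $A$ and off-diagonal entries of $\Sigma$ vanish where $G$ has no corresponding edge, and may vanish elsewhere. Write $\Theta$ for the set of these pairs $(A,\Sigma)$. The linear quantities below depend only on $(A,\Sigma)$, so we may take the errors to be centered Gaussian.

Fix a real treatment $X$, a real outcome $Y$, and a covariate set $Z\subset V\setminus\{X,Y\}$. These symbols denote both vertices and variables. Put $S=Z\cup\{X\}$ and $O=S\cup\{Y\}$.

### 2.2 Graph Terminology and Notation

A *path* consists of distinct vertices joined by specified edges. Two vertices are *connected* if a path joins them, whatever its orientation. Directed paths may have length zero, so each vertex is its own ancestor. A *collider* is an interior vertex at which both edges of the path have arrowheads.

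A set $T$ *opens* a path if every collider is an ancestor of $T$ and no other interior vertex belongs to $T$. A *back-door path* from $s$ begins with an arrowhead at $s$. A *target path* is a directed path from $X$ to $Y$ that avoids $Z$. We write $W$ for the set of ancestors of $O$, and $G[W]$ for the induced subgraph.

### 2.3 The Selective-Door Criterion and Feedback

**Definition 2.2 (Selective-door criterion; Shimokawa, 2025).** Let $S_1$ be the set of $s\in S$ for which $S\setminus\{s\}$ opens a back-door path from $s$ to $Y$. The set $Z$ satisfies the *selective-door criterion* if

(i) no directed path from $X$ meets $Z$ for the first time at a vertex of $S_1$, and

(ii) $X\notin S_1$.

Let $G_0$ be obtained from $G[W]$ by deleting the directed edges that leave $S$, and let $C$ be the connected component of $Y$ in $G_0$.

**Proposition 2.3.** *In every graph, $S_1=S\cap C$.*

Define $C^\sigma$ in the same way as $C$, except that edges lying on directed cycles are not deleted. This treatment of cycles follows the $\sigma$-separation of Forré and Mooij (2017).

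**Definition 2.4 ($\sigma$-selective-door criterion).** The set $Z$ satisfies the *$\sigma$-selective-door criterion* if conditions (i) and (ii) of Definition 2.2 hold with $S\cap C^\sigma$ in place of $S_1$.

Both criteria can be checked in linear time by graph search, and they coincide in acyclic graphs. They differ in the graph with edges $X\to Y$ and $X\to Z_1\rightleftarrows Z_2\leftrightarrow Y$, where $\{Z_1,Z_2\}$ satisfies only the original criterion.

### 2.4 Conditional Controlled Total Effect

Let $Y(x,z)$ be the outcome obtained by solving the equations of $V\setminus S$ with $X=x$ and $Z=z$. Uniqueness gives $Y(X,Z)=Y$. In a linear model, the coefficient of $x$ in $Y(x,z)$ is Shimokawa's controlled total effect $\tau_{YX\mid do(Z)}$.

**Definition 2.5.** The *conditional controlled total effect* is

$$\tau(x,x',z)=\mathrm E[\,Y(x',z)-Y(x,z)\mid X=x,\ Z=z\,].$$

In a linear model it equals $(x'-x)\tau_{YX\mid do(Z)}$. In general the conditioning cannot be dropped. For example, $X\to Y\leftrightarrow Z$ satisfies the criterion. If $X,e$ are independent uniform signs, $Z=e$ and $Y=Xe$, then the regression has slope $z$, while the population average effect is zero.

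## 3 Causation and Regression

### 3.1 Problem Formulation

Draw $X'$ from the conditional law of $X$ given $Z$, independently of the errors given $Z$. Let $Q$ be the law of $(X,X',Z)$. Statements made $Q$-almost everywhere compare only treatment values that occur in the same stratum, so no positivity assumption is needed. We consider models in which $X$, $Y$ and $Y(X',Z)$ are square integrable and $\mathrm E\operatorname{Var}(X\mid Z)>0$.

With $\mu(x,z)=\mathrm E[Y\mid X=x,Z=z]$, define the *regression contrast* and the *partial regression coefficient* by

$$\beta(x,x',z)=\mu(x',z)-\mu(x,z),\qquad 
\bar\beta=\frac{\mathrm E\operatorname{Cov}(X,Y\mid Z)}{\mathrm E\operatorname{Var}(X\mid Z)}.$$

Thus $\bar\beta$ is the coefficient of $X$ when all functions of $Z$ are controlled for. It equals the ordinary least squares coefficient $\beta_{YX\mid Z}$ whenever $\mathrm E[X\mid Z]$ is affine.

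### 3.2 Main Result

**Theorem 3.1 (Nonparametric selective-door adjustment).** *For every graph $G$, the following statements are equivalent.*

*(i) $Z$ satisfies the $\sigma$-selective-door criterion.*

*(ii) In every model, $\beta(x,x',z)=\tau(x,x',z)$ $Q$-almost everywhere.*

*(iii) In every model,*

$$\bar\beta=\frac{\mathrm E[(X'-X)\{Y(X',Z)-Y(X,Z)\}]}{\mathrm E[(X'-X)^2]}.\tag{3.1}$$

*(iv) We have $\bar\beta\ge0$ in every model in which $Y(x,z)$ is nondecreasing in $x$ for all $z$ and all error values.*

*If a target path exists, they are also equivalent to:*

*(v) In any two models with the same law of $(X,Z,Y)$, the effects $\tau(x,x',z)$ have the same sign $Q$-almost everywhere.*

*If $G$ is acyclic, or if only models with countably valued $Z$ are considered, the equivalences hold with the original selective-door criterion in (i).*

Formula (3.1) averages unit-level causal slopes with nonnegative weights proportional to $(X'-X)^2$. In a linear Gaussian model it reads $\beta_{YX\mid Z}=\tau_{YX\mid do(Z)}$, which recovers Theorem 3.1 of Shimokawa (2025).

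The theorem allows covariates that are both post-treatment and confounded with the outcome. An example is the graph with edges $X\to Z_1\to Z_2\to Y$, $X\to Y$, $X\leftrightarrow Z_1$ and $Z_2\leftrightarrow Y$.

### 3.3 Post-Treatment Bias

Theorem 3.1 leaves no case between exactness and possible sign reversal. Under linearity there are intermediate cases, and we now determine them. In this subsection $G$ is acyclic and has a target path.

Let $\Pi$ be the set of vertices on target paths. An *exit* is a vertex of $\Pi$ with a directed path to $Z$ that contains no other vertex of $\Pi$. Let $L$ consist of $X$, $Y$ and the exits. Form $H$ from $G[W]$ by deleting the directed edges that leave $Z$ and those that go from $L$ into $\Pi$. For $b\in L$, form $H_b$ from $H$ by transferring the outgoing directed edges of $b$ to a new vertex $b^+$.

**Definition 3.2.** The *type* of $(G,X,Y,Z)$ is given by the first of the following rules that applies.

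- **Type 4:** some target path misses a vertex of $L$, or two vertices of $L$ are connected in $H$.
- **Type 3:** $b$ and $b^+$ are connected in $H_b$ for some $b\in L\setminus\{X\}$.
- **Type 2:** there is an exit other than $X$.
- **Type 1:** all remaining cases.

**Theorem 3.3 (Classification of linear bias).** *Write $\beta=\beta_{YX\mid Z}$ and $\tau=\tau_{YX\mid do(Z)}$, and let the parameter range over $\Theta$. Ratios are taken where $\tau\ne0$.*

1. *In type 1, $\beta=\tau$. This type occurs exactly when $Z$ satisfies the selective-door criterion.*
2. *In type 2, $\tau=0$ implies $\beta=0$, and the range of $\beta/\tau$ is exactly $(0,1]$.*
3. *In type 3, $\tau=0$ implies $\beta=0$, but $\beta/\tau$ is unbounded above and below.*
4. *In type 4, $\tau=0\ne\beta$ occurs, and $\beta/\tau$ is unbounded above and below.*

The type is computable in polynomial time. All four types arise by adding edges to $X\to M\to Y$:

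| Added edges | Type | What $\beta\neq0$ implies |
|---|---|---|
| $M\leftrightarrow Z$ | 1 | $\tau=\beta$ |
| $M\to Z$ | 2 | $\tau$ has the sign of $\beta$, and $\lvert\tau\rvert\ge\lvert\beta\rvert$ |
| $M\to Z$, $M\leftrightarrow Z$ | 3 | $\tau\ne0$ |
| $M\to Z$, $X\to Y$ | 4 | neither the sign of $\tau$ nor $\tau\neq0$ |

Equation (A.5) gives the attenuation factor in type 2.

### 3.4 Necessity for Almost All Models

For linear models, feedback requires no change to the criterion. Moreover, a coefficient that violates the criterion cannot be rescued by reading it as some other causal effect.

**Theorem 3.4.** *Let $G$ be any graph. If $Z$ satisfies the selective-door criterion, then $\beta_{YX\mid Z}=\tau_{YX\mid do(Z)}$ throughout $\Theta$. Otherwise, for every Borel function $g$ of the path coefficients, $\beta_{YX\mid Z}\ne g(A)$ almost everywhere in $\Theta$.*

Failure is also typical among acyclic nonparametric models. We use the interpolation of Boeken, Forré and Mooij (2024). Given models $\mathcal M_0,\mathcal M_1$ with real variables and mutually independent error vectors, let $\mathcal M_\lambda$ be the model in which each vertex independently follows its equation in $\mathcal M_1$ with probability $\lambda$, and that in $\mathcal M_0$ otherwise.

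**Proposition 3.5.** *Let $G$ be acyclic and let $Z$ violate the selective-door criterion. Among models with real variables and bounded $f_X,f_Y$, there is an $\mathcal M_1$ such that, for every $\mathcal M_0$, the identity in Theorem 3.1(ii) holds in $\mathcal M_\lambda$ for at most $2|V|$ values of $\lambda\in(0,1)$.*

## 4 Discussion

### 4.1 Relationship to Nonparametric Identification

In acyclic graphs, general algorithms decide whether a counterfactual distribution is identifiable (Shpitser and Pearl, 2008; Correa, Lee and Bareinboim, 2021). Failure to identify a distribution does not by itself exclude identification of the sign of a mean effect. Theorem 3.1 excludes this as well, and shows that regression succeeds whenever any method based on $(X,Z,Y)$ does. Additional variables can still help, as can assumptions on mechanisms that a graph does not express (Piccininni and Stensrud, 2026).

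Weighted-average formulas such as (3.1) are familiar under ignorability (Yitzhaki, 1996; Angrist, 1998). Statement (iv) adapts the notion of a weakly causal estimand from Blandhol et al. (2022). Our contribution is the exact graphical condition for these properties when the controls may be post-treatment.

### 4.2 Relationship to Results for Linear and Cyclic Models

Type 1 is the constructive adjustment criterion of van der Zander, Liśkiewicz and Textor (2019), applied after deleting the edges that leave $Z$. Theorem 3.3 divides the problems that fail this test according to the information that survives.

Several proof devices come from earlier work. Lemma A.1 follows the usual route to completeness of d-separation (Meek, 1995). Lemma A.2 uses the rectangle property of communication protocols (Kushilevitz and Nisan, 1997), and its discrete case follows Pearl and Dechter (1996), with a solvability condition that excludes the counterexample of Neal (2000). Lemma A.4 builds on the observation of Spirtes (1995) that the Jacobian of a nonlinear loop creates dependence. Products of random signs are a standard source of counterexamples to identification (Shpitser and Pearl, 2008).

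## 5 Conclusion

The selective-door criterion remains exact without linearity once the effect is taken within the observed stratum, and retaining the edges on directed cycles makes it exact under feedback. In acyclic linear models, its failure leaves precisely three possibilities, which the graph distinguishes.

We have not extended that classification to cyclic graphs. Our counterexamples for nonlinear feedback also use nonsmooth equations, so they do not establish necessity within smooth model classes.

## References

Angrist, J. D. (1998). Estimating the labor market impact of voluntary military service using Social Security data on military applicants. *Econometrica* 66, 249–288.

Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Boeken, P., P. Forré and J. M. Mooij (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

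Bongers, S., P. Forré, J. Peters and J. M. Mooij (2021). Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49, 2885–2915.

Correa, J., S. Lee and E. Bareinboim (2021). Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.

Forré, P. and J. M. Mooij (2017). Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Forré, P. and J. M. Mooij (2019). Causal calculus in the presence of cycles, latent confounders and selection bias. *UAI*.

Goldberger, A. S. (1981). Linear regression after selection. *Journal of Econometrics* 15, 357–366.

Kushilevitz, E. and N. Nisan (1997). *Communication Complexity*. Cambridge University Press.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Neal, R. M. (2000). On deducing conditional independence from d-separation in causal graphs with feedback. *Journal of Artificial Intelligence Research* 12, 87–91.

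Pearl, J. (2013). Linear models: a useful "microscope" for causal analysis. *Journal of Causal Inference* 1, 155–170.

Pearl, J. and R. Dechter (1996). Identifying independencies in causal graphs with feedback. *UAI*.

Peña, J. M. (2023). Factorization of the partial covariance in singly-connected path diagrams. *CLeaR*.

Piccininni, M. and M. J. Stensrud (2026). Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837.

Shimokawa, M. (2025). A unified graphical criterion for characterizing the causal interpretation of partial regression coefficients in linear structural equation models. arXiv:2511.04060.

Shpitser, I. and J. Pearl (2008). Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research* 9, 1941–1979.

Shpitser, I., T. VanderWeele and J. M. Robins (2010). On the validity of covariate adjustment for estimating causal effects. *UAI*.

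Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. *UAI*.

van der Zander, B., M. Liśkiewicz and J. Textor (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270, 1–40.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. *Journal of Business & Economic Statistics* 14, 478–486.

## Appendix

### A.1 Auxiliary Lemmas

**Lemma A.1.** *In a mixed graph, let $a\ne b$ be connected, and let $T$ be a set of other vertices that have no children. Suppose that every vertex has a directed path to $T\cup\{a,b\}$. Then $T$ opens a path between $a$ and $b$. Moreover, there are linear models in which the absolute partial correlation of $X_a$ and $X_b$ given $X_T$ is arbitrarily close to one.*

*Proof.* Choose a path $P$ from $a$ to $b$ and, for each collider, a directed path from it to $T\cup\{a,b\}$, called its branch. Minimize first the number of colliders and then the total length of the branches.

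Suppose the branch of $c$ returns to $P$, first at $w$. Replace the part of $P$ between $c$ and $w$ by that part of the branch. Then $c$ ceases to be a collider, and only $w$ can become one. If it does, give it the remainder of the branch. This contradicts minimality. Hence branches do not return to $P$, and they end in $T$. In particular, $T$ opens $P$.

If the branches of $c$ and $c'$ intersect, let $w$ be the first vertex of the former that lies on the latter. Rerouting $P$ through $c\to\cdots\to w\leftarrow\cdots\leftarrow c'$ reduces the number of colliders. Thus the branches are disjoint and, together with $P$, form a tree.

The colliders divide $P$ into $m$ pieces. Each consists of two directed paths leaving either a common vertex or the two ends of a bidirected edge. Starting from zero errors, add an independent standard normal variable $\xi_t$ to the error at that vertex, or to both errors at that edge, for the $t$th piece. Give coefficient one to the directed edges of the tree and zero to all others.

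Then $X_a=\xi_1$, $X_b=\xi_m$, and the vertices of $T$ on the tree carry the sums $\xi_t+\xi_{t+1}$. These sums have a nonsingular covariance matrix. Given them, $\xi_1$ has positive variance and determines $\xi_m$, so the absolute partial correlation is one. Now add small independent noise to every error. The vertices off the tree are independent of it, and continuity completes the proof. ∎

For $v\in O$, let $U(v)$ be the set of vertices with a directed path to $v$ on which $v$ is the only vertex of $O$. Then $W=\bigcup_{v\in O}U(v)$. Parents of $U(Y)$ lie in $U(Y)\cup S$, so

$$Y(x,z)=F(x,z,u_{U(Y)})\tag{A.1}$$

for a Borel function $F$.

**Lemma A.2.** *The variables $X$ and $u_{U(Y)}$ are independent given $Z$ in each of the following cases:*

*(a) the $\sigma$-selective-door criterion holds;*

*(b) the selective-door criterion holds and $Z$ is countably valued;*

*(c) the selective-door criterion holds and the model is linear Gaussian.*

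*Proof.* Let $D=C^\sigma$ in (a) and $D=C$ otherwise, and put $K=W\setminus D$. Then $U(Y)\subset D$. The criterion gives $X\in K$, using Proposition 2.3, which is proved below from Lemma A.1 alone. Every edge between $K$ and $D$ is directed and leaves $S$. In particular, $u_K$ and $u_D$ are independent.

Let $R$ be the set of vertices with a directed path that first meets $Z$ at a vertex of $D$. It contains $Z\cap D$, and condition (i) of the criterion gives $X\notin R$. Up to their first vertex in $Z$, these paths therefore use no edge leaving $S$, so $R\subset D$. We obtain

$$Z\subset K\cup R,\qquad \mathrm{PA}(K)\setminus K\subset Z\cap R,\qquad \mathrm{PA}(R)\setminus R\subset Z\cap K.\tag{A.2}$$

Hence $X$ is a function of $(u_K,Z)$. It suffices to show that $u_K$ and $u_D$ are independent given $Z$.

(a) No edge between $K$ and $R$ lies on a directed cycle. Since $K\cup R$ contains its parents, it is a union of strongly connected components, each contained in $K$ or in $R$. List them in topological order as $T_1,\dots,T_n$, and let $Z_{\le t}$ be the covariates in the first $t$ of them.

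If $T_t\subset K$, solve the equations of $K\cap(T_1\cup\dots\cup T_t)$. By (A.2), $Z_{\le t}$ is then a function of $(u_K,Z_{\le t-1})$. If $T_t\subset R$, it is likewise a function of $(u_D,Z_{\le t-1})$. In either case, independence of $u_K$ and $u_D$ given $Z_{\le t-1}$ implies their independence given $Z_{\le t}$. Induction proves the claim.

(b) Fix $z$. Solve the equations of $K$ with $Z\cap R$ held at its value in $z$, and those of $R$ with $Z\cap K$ held at its value in $z$. By unique solvability for $K$, $R$ and $K\cup R$, we have $Z=z$ exactly when both solutions agree with $z$. Thus $\{Z=z\}$ is the intersection of an event in $u_K$ and an event in $u_D$. Conditioning on it preserves independence.

(c) The vector $(X_K,X_R,u_{D\setminus R})$ is an invertible linear image of $(u_K,u_D)$. Its density is a constant times the product of the densities of $u_K$ and $u_D$. By (A.2), $u_K$ is a function of $(X_{K\setminus Z},Z)$, and $u_D$ is a function of $(X_{R\setminus Z},u_{D\setminus R},Z)$. The conditional density given $Z$ therefore factorizes. ∎

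Let $G^*$ be the latent projection of $G$ on $O$. For distinct $v,w\in O$, it has the edge $v\to w$ if $v$ is a parent of a vertex of $U(w)$. It has $v\leftrightarrow w$ if $U(v)$ and $U(w)$ intersect or are joined by a bidirected edge. A target path exists exactly when $G^*$ contains $X\to Y$. A *link* is an edge of $G^*$ of one of three kinds:

- (L1) a bidirected edge;
- (L2) a directed edge leaving $X$ or $Y$, other than $X\to Y$;
- (L3) an edge on a directed cycle of $G^*$.

**Lemma A.3.** *If the $\sigma$-selective-door criterion fails, then either $G^*$ contains $X\to Y\to s$ for some $s\in S$, or a path of links joins $X$ to $Y$. If the selective-door criterion fails, the same holds without links of kind (L3).*

*Proof.* Let $D$ be $C^\sigma$ or $C$, respectively. Write $v\sim w$ if $v=w$ or a path of permitted links joins them. Consider an edge retained in the definition of $D$, with endpoints $a\in U(v)$ and $b\in U(w)$, where $v\neq w$. We claim that $v\sim w$.

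A bidirected edge gives (L1), so suppose the edge is $a\to b$. If $a\notin O$, then $a\in U(v)\cap U(w)$, which again gives (L1). If $a=Y$, we obtain (L2). The remaining case is $a=v\in S$. It occurs only for $D=C^\sigma$, with the edge on a directed cycle. Let $w'$ be the next vertex of $O$ on that cycle. Either $w'=v$ or $v\to w'$ is of kind (L3). Since $b\in U(w')\cap U(w)$, we get $v\sim w'\sim w$.

Applying the claim along a path shows that $s\sim Y$ for all $s\in S\cap D$. This settles the case $X\in D$. Otherwise, some directed path from $X$ first meets $Z$ at a vertex $s\in D$. If it passes through $Y$ before $s$, then $G^*$ contains $X\to Y\to s$. If not, $X\to s$ is a link, and $X\sim Y$. ∎

The next lemma shows that a feedback loop can transmit a sign while its own values remain independent of that sign. On $\mathbb T=\mathbb R/\mathbb Z$, let $h$ be the distance to zero. Put $h'=1$ on $[0,\frac12)$ and $h'=-1$ on $[\frac12,1)$.

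**Lemma A.4.** *Let $1\le k<n$. Let $p$ be a random sign, $c$ a uniform sign, and $\eta_1,\dots,\eta_n$ uniform on $\mathbb T$, all independent. Put $c_k=p$, $c_n=c$, and $c_r=1$ otherwise. The system*

$$\theta_r=\eta_r+\tfrac12c_r\,h(\theta_{r-1}),\qquad r=1,\dots,n,\quad\theta_0=\theta_n,\tag{A.3}$$

*has a unique solution, also when some equations or arguments are replaced by constants. Put $q=-c\prod_r h'(\theta_r)$ and $\varepsilon=pq$. Then $p$, $\varepsilon$ and $\theta$ are independent, $\theta$ is uniform, and $\mathrm E\varepsilon=2^{-n}$.*

*Proof.* The right-hand side is a contraction of $\mathbb T^n$ in the maximum metric, which proves unique solvability. For fixed signs, $\theta\mapsto\eta$ is thus a piecewise affine bijection. Its Jacobian is $1-2^{-n}pc\prod_rh'(\theta_r)>0$, and this is the density of $\theta$ given $(p,c)$.

The map $(\theta,c)\mapsto(\theta,q)$ preserves the uniform law. Given $p$, the pair $(\theta,\varepsilon)$ therefore has density $1+2^{-n}\varepsilon$ with respect to the uniform law. ∎

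### A.2 Proofs

**Proof of Proposition 2.3.** Suppose $S\setminus\{s\}$ opens a back-door path from $s$ to $Y$. Each of its vertices is an ancestor of an endpoint or a collider, and so belongs to $W$. No edge of the path leaves $S$, because the first edge points into $s$ and interior vertices in $S$ are colliders. Hence $s\in C$.

Conversely, let $s\in S\cap C$. Every vertex of $G_0$ has a directed path in $G_0$ to $O$. Lemma A.1 with $T=S\setminus\{s\}$ gives an open path from $s$ to $Y$ in $G_0$. It is open in $G$, and it is a back-door path because $s$ has no children in $G_0$. ∎

**Proof of Theorem 3.1.** Assume (i), or its variant for countably valued $Z$. By Lemma A.2, the conditional law of $u_{U(Y)}$ given $(X,Z)=(x,z)$ has a version $P_z$ that is free of $x$. By (A.1), $\mu(x,z)=\int F(x,z,u)\,P_z(du)$. Since $(X',Z)$ and $(X,Z)$ have the same law, both $\beta(x,x',z)$ and $\tau(x,x',z)$ equal

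$$\int\{F(x',z,u)-F(x,z,u)\}\,P_z(du)$$

$Q$-almost everywhere. This proves (ii).

In every model, $\tau(X,X',Z)=\mathrm E[Y(X',Z)-Y\mid X,X',Z]$, and

$$\mathrm E[(X'-X)\beta(X,X',Z)]=2\,\mathrm E\operatorname{Cov}(X,Y\mid Z),\qquad \mathrm E[(X'-X)^2]=2\,\mathrm E\operatorname{Var}(X\mid Z).$$

Thus (ii) implies (iii). Clearly (iii) implies (iv), and (ii) implies (v).

Now suppose the criterion fails. We refute (iv), and also (v) when $G^*$ contains $X\to Y$.

*Step 1: reduction to $G^*$.* We write equations in which a vertex of $G^*$ may use its parents, private noise, and a shared noise source for each incident bidirected edge. All sources are independent.

To carry these equations to $G$, choose a directed path that produces each edge $v\to w$, and give its interior vertices a new coordinate that copies the preceding value. Place the source for $v\leftrightarrow w$ in the error of a vertex of $U(v)\cap U(w)$, or in both errors at a bidirected edge joining these sets, and copy it to $v$ and $w$ in the same way. Unused variables are constant. Assumption 2.1(i) then holds.

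Eliminating the copies from a subsystem leaves a subsystem on $G^*$ with some arguments replaced by constants. Assumption 2.1(ii) thus holds whenever all such systems are uniquely solvable.

*Step 2: $G^*$ contains $X\to Y\to s$.* If $s\in Z$, use (1.1) with $X_s$ as the covariate. Every unit has slope $1$, while $\bar\beta=-1$. Replacing the outcome equation by $Y=e+(3-2e)X$ leaves the law of $(X,Z,Y)$ unchanged. In the new model, the stratum $X_s=0$ is the event $e=2$, on which the slope is $-1$.

If $s=X$, take $Y=X+e$ and $X=-Y$, with $e$ uniform on $\{-2,2\}$. All subsystems are uniquely solvable, every unit has slope $1$, and $\bar\beta=-1$. The model in which $X$ is a uniform sign and $Y=-X$ has the same law and slope $-1$. In both cases (iv) and (v) fail.

*Step 3: transmitting signs along links.* If Step 2 does not apply, Lemma A.3 gives a path of links $X=v_0,v_1,\dots,v_m=Y$, whose interior vertices lie in $Z$. Independently for each link $t$, we provide a uniform sign $p_t$ to $v_{t-1}$ and a sign $q_t=p_t\varepsilon_t$ to $v_t$.

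- For (L1), $p_t=q_t$ is the shared noise.
- For $X\to v_1$ of kind (L2), $p_1$ is private noise at $X$, and $v_1$ reads $q_1=\operatorname{sgn}X$. For $Y\to v_{m-1}$, $q_m$ is private noise at $Y$, and $v_{m-1}$ reads $p_m=\operatorname{sgn}Y$. We set $\operatorname{sgn}0=1$.
- For (L3), choose a directed cycle $w_1\to\dots\to w_n\to w_1$ with $w_k=v_{t-1}$ and $w_n=v_t$. Apply Lemma A.4 with $p=p_t$ private at $w_k$, $c$ private at $w_n$, and $\eta_r$ private at $w_r$. Vertex $w_r$ stores $\theta_r$ and the running product $\prod_{l\le r}h'(\theta_l)$ in new coordinates. Then $w_n$ can compute $q_t$.

Each interior $v_t$ also stores a coordinate $J_t$, a function of $(q_t,p_{t+1})$ specified below. Finally, set

$$X=p_1\nu_X,\qquad Y=q_m\nu_Y.$$

Here $\nu_X\in[1,1+\zeta]$, with $0<\zeta\le1$, is an injective Borel code for the loop coordinates stored at $X$, and $\nu_X=1$ if there are none. Children decode these coordinates from $|X|$, using a default value off the range of the code. The same convention defines $\nu_Y$.

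Every system in Step 1 is uniquely solvable. The phases $\theta$ of each loop are determined by Lemma A.4, and they determine the running products in order. The signs of each link are then determined from that link's own noise, and the $J_t$ are determined last.

The $p_t$, the $\varepsilon_t$, and the vector $\boldsymbol\theta$ of all phases are mutually independent. We have $\varepsilon_t=1$ for (L1) and (L2), so $\rho:=\prod_t\mathrm E\varepsilon_t>0$. The covariates consist of $J=(J_1,\dots,J_{m-1})$ and a function of $\boldsymbol\theta$. Without links of kind (L3), they take finitely many values, as the countable variant requires.

If $G^*$ contains $X\to Y$, then $Y$ has no children, because Step 2 does not apply. In that case the last link is of kind (L1), $\nu_Y=1$, and we may change the equation of $Y$ without affecting the others.

*Step 4: failure of (iv).* Take $J_t=q_t-p_{t+1}$. If $j_t\ne0$, then $J_t=j_t$ fixes both $q_t$ and $p_{t+1}$. The event $\{J=j\}$ then splits into an event for links $1,\dots,t$ and an event for the remaining links. Hence $\operatorname{Cov}(p_1,q_m\mid J=j)=0$ for $j\ne0$.

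The event $\{J=0\}$ has probability $2^{1-m}$ and is independent of $(p_1,\varepsilon)$. On it, $q_m=p_1\prod_t\varepsilon_t$. Therefore

$$\mathrm E\operatorname{Cov}(p_1,q_m\mid Z)=2^{1-m}\rho>0.$$

Since $|X-p_1|\le\zeta$ and $|Y-q_m|\le\zeta$, the model has a coefficient $\bar\beta_0>0$ for small $\zeta$.

If there is no target path, relabel $Y$ as $-Y$. Then $\bar\beta<0$, although $Y(x,z)$ does not depend on $x$. If there is one, use $Y=X+\gamma q_m$ with $\gamma=-2/\bar\beta_0$. Every unit has slope $1$, and $\bar\beta=-1$.

*Step 5: failure of (v).* Suppose $G^*$ contains $X\to Y$. Take $J_t=q_tp_{t+1}$ and $\gamma=-3/\rho$. Then $q_m=p_1\prod_t\varepsilon_t\prod_tJ_t$. Consider two models, both with $X=\xi\nu_X$ for a uniform sign $\xi$.

- In the first, $\xi=p_1$ and $Y=X+\gamma q_m$.
- In the second, $\xi$ is private noise at $X$, the first link is run with $p_1=1$, and $Y=X+\gamma\operatorname{sgn}(X)\,q_m$. If the first link is of kind (L2), $v_1$ simply uses $q_1=1$.

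Given $(p_1,\varepsilon)$, the map $(p_2,\dots,p_m)\mapsto J$ is a bijection. Thus $\xi,\varepsilon,\boldsymbol\theta,J$ are independent, with the same laws in both models. In both, $Y=X+\gamma\xi\prod_t\varepsilon_t\prod_tJ_t$. The laws of $(X,Z,Y)$ therefore coincide.

In the first model $\tau(x,x',z)=x'-x$. In the second,

$$\tau(x,x',z)=x'-x-3(\operatorname{sgn}x'-\operatorname{sgn}x)\prod_tj_t .$$

The event $\{x<0<x',\ \prod_tj_t=1\}$ has positive $Q$-probability. On it, the first effect is positive and the second is at most $4-6<0$. ∎

**Proof of Theorem 3.3.** Take centered Gaussian errors, so that $\mathrm E[Y\mid X=x,Z=0]=\beta x$. Neither $\tau$ nor the density of $X_W$ at $Z=0$ involves the coefficients of edges leaving $Z$. We set these coefficients to zero.

*Step 1: factorization outside type 4.* Every target path visits all of $L$, in an order $X=b_0,b_1,\dots,b_k=Y$ that is fixed by acyclicity. For $t\ge1$, let $K_t$ be the component of $b_t$ in $H$. These components are distinct. Let $K_0$ be the rest of $W$, and put $Z_t=Z\cap K_t$. The errors of different $K_t$ are independent.

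A child of $b_{t-1}$ in $\Pi$ has a directed path in $\Pi$ to $Y$ that first meets $L$ at $b_t$. Such a child therefore lies in $K_t$. It follows that $K_0$ receives no input from other blocks, and that the only input to $K_t$ is $b_{t-1}$.

Within $K_t$, the last vertex of $\Pi$ on a directed path from $\Pi$ to $Z_t$ is an exit, and so it is $b_t$. Writing $y_t$ for the value of $b_t$, we obtain

$$y_t=\tau_ty_{t-1}+e_t,\qquad Z_t=\lambda_ty_t+g_t,\qquad \tau=\prod_{t=1}^k\tau_t.$$

Here $(e_t,g_t)$ is a nonsingular Gaussian vector, linear in $u_{K_t}$. The vector $\lambda_t$ is linear in the coefficients of the edges of $H$ that leave $b_t$, while $\tau_t,e_t,g_t$ do not depend on those coefficients.

Let $\Omega$ be the precision matrix of $(e_t,g_t)$, and put $\alpha_t=\Omega_{ee}>0$, $\delta_t=\Omega_{eg}\lambda_t$ and $\omega_t=\lambda_t^\top\Omega_{gg}\lambda_t\ge0$. Given $y_0=x$ and $Z=0$, the density of $(y_1,\dots,y_k)$ is proportional to $\exp(-\frac12\sum_tF_t)$, where

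$$F_t=\alpha_t(y_t-\tau_ty_{t-1})^2-2\delta_t(y_t-\tau_ty_{t-1})y_t+\omega_ty_t^2\ \ge0.\tag{A.4}$$

Hence $\beta x$ is the last coordinate of the minimizer of $\sum_tF_t$. If some $\tau_t=0$, then $y_t,\dots,y_k$ decouple from $x$, and $\beta=0$. This proves that zero effects are preserved in types 1–3.

Next consider the linear model on $K_t\cup\{b_t^+\}$ in $H_{b_t}$ with the same parameters, giving $b_t^+$ variance $\sigma^2$. The variable at $b_t$ is $e_t$, and $Z_t=\lambda_tX_{b_t^+}+g_t$. The partial correlation of $b_t$ and $b_t^+$ given $Z_t$ is therefore

$$\frac{\delta_t}{\sqrt{\alpha_t(\omega_t+\sigma^{-2})}}.$$

If the two vertices are not connected, this forces $\delta_t=0$. If they are connected, Lemma A.1 applies, since every vertex of $K_t$ has a directed path in $H$ to $Z_t\cup\{b_t\}$. It shows that $r=\delta_t/\sqrt{\alpha_t\omega_t}$ can be made arbitrarily close to one in absolute value. Positive definiteness of $\Omega$ gives $|r|<1$.

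*Step 2: types 1 and 2.* All $\delta_t$ vanish. Minimizing successively over $y_k,\dots,y_1$ gives

$$\beta=\tau\prod_{t=1}^k\frac{\alpha_t}{\alpha_t+\bar\omega_t},\qquad 
\bar\omega_k=\omega_k,\quad \bar\omega_{t-1}=\omega_{t-1}+\frac{\tau_t^2\alpha_t\bar\omega_t}{\alpha_t+\bar\omega_t}\quad(t\ge2).\tag{A.5}$$

The product lies in $(0,1]$. In type 1 we have $k=1$ and $\lambda_1=0$, so $\beta=\tau$.

In type 2, keep only a target path through an exit $b\ne X$ and its path to some $s\in Z$. Use independent errors and unit coefficients, except for a coefficient $a$ on the first edge from $b$ toward $s$. Then $X_b=X+e$, $X_s=aX_b+g$ and $Y=X_b+e'$, with $X,e,g,e'$ independent. Consequently

$$\tau=1,\qquad\beta=\frac{\operatorname{Var}g}{\operatorname{Var}g+a^2\operatorname{Var}e},\tag{A.6}$$

which takes every value in $(0,1]$.

*Step 3: type 3.* Choose $t$ such that $b_t$ and $b_t^+$ are connected, and parameters with $|r|$ close to one. A small perturbation ensures $\tau\ne0$. For $l\ne t$ with $l\geq1$, set $\lambda_l=0$ and shrink the errors in $K_l$, so that $\alpha_l\to\infty$. By (A.4),

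$$\frac\beta\tau\longrightarrow\frac{\alpha_t-\delta_t}{\alpha_t-2\delta_t+\omega_t}.$$

By rescaling $\lambda_t$, we can arrange $\delta_t=\alpha_tra$ and $\omega_t=\alpha_ta^2$ for any real $a$. At $a=r\pm\sqrt{1-r^2}$, the limit equals

$$\frac12\mp\frac{r}{2\sqrt{1-r^2}}.$$

This is unbounded in both directions as $|r|\to1$.

*Step 4: type 4.* Suppose first that a target path misses an exit $b$. In a fixed topological order, some edge of that path starts before $b$ and ends after $b$. That edge lies on no directed path into or out of $b$.

Keep only the directed edges within $\Pi$ and a path from $b$ to some $s\in Z$ that witnesses the exit. Use independent errors and unit coefficients, except on the chosen edge. The effect $\tau$ is affine in that coefficient with positive slope, so we can make $\tau=0$. Then $Y$ is independent of $X$, and $X_s=cX+e$ with $c>0$ and $e$ independent of $X$. Thus $\beta=-c\operatorname{Cov}(e,Y)/\operatorname{Var}e$. This covariance is affine in $\operatorname{Var}u_b$ with positive slope, so we can make $\beta\ne0$.

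Suppose instead that every target path visits $b_0,\dots,b_k$, and that $b_l$ and $b_t$ are connected in $H$, with $l<t$. Delete from $G[W]$ the edges leaving $Z$ and the edges from $b_{t-1}$ into $\Pi$. No target path remains, but $X$ is connected to $Y$ through $b_l$ and $b_t$. Every vertex still has a directed path to $O$, because $b_{t-1}$ is $X$ or an exit. Lemma A.1 gives parameters with $\tau=0\ne\beta$.

Finally, $\tau$ is a nonzero polynomial that is affine in each coefficient, and is therefore harmonic. By the maximum principle it takes both signs in every neighborhood of any zero. Near the point just constructed, $\beta/\tau$ is thus unbounded in both directions.

*Step 5: type 1 and the criterion.* If the selective-door criterion holds, Theorem 3.1 gives $\beta=\tau$ on $\Theta$, and Steps 2–4 exclude types 2–4.

Conversely, in type 1 the graph $H$ contains $G_0$, so $X\notin C$. Suppose a directed path starting with $X\to v$ first meets $Z$ in $C$. Then $v\in C$. Also $v\notin\Pi$, since otherwise there would be an exit other than $X$. Hence $X\to v$ belongs to $H$ and connects $X$ to $Y$, a contradiction. ∎

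**Proof of Theorem 3.4.** Write $Y=\boldsymbol\tau^\top X_S+\tilde Y$, where $\tilde Y=Y(0,0)$ is linear in $u_{U(Y)}$. Under the criterion, Lemma A.2(c) shows that $X$ has coefficient zero in the regression of $\tilde Y$ on $X_S$. This proves sufficiency.

Suppose the criterion fails. We first find one parameter with nonzero bias. If $X\in C$, apply Lemma A.1 to $G_0$ with $T=Z$. The effect is then zero and the coefficient is not.

Otherwise there is a directed path $P$, starting with $X\to v$, that ends on first meeting $Z$ at some $s\in C$. Then $v\in C$. If $v\notin U(Y)$, the same argument applies to $G_0$ with $X\to v$ restored. If $v\in U(Y)$, take a directed path from $v$ to $Y$ within $U(Y)$, and let $b$ be its last vertex on $P$. Its segment from $b$ to $Y$, together with $P$, forms the tree used in (A.6). With $a=1$ the bias is nonzero.

The bias is thus a nonzero rational function of $(A,\Sigma)$. For almost every $A$, it is not identically zero in $\Sigma$. Fix such an $A$, and add independent noise of variance $t$ to each error $u_s$ with $s\in S$. This leaves $\operatorname{Cov}(X_S,\tilde Y)$ unchanged. It adds $tBB^\top$ to $\operatorname{Var}(X_S)$, where $B=[(I-A)^{-1}]_{S,S}$. By Jacobi's identity,

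$$\det B=\frac{\det (I-A)_{V\setminus S,\,V\setminus S}}{\det(I-A)}\ne0.$$

Hence the bias vector $\operatorname{Var}(X_S)^{-1}\operatorname{Cov}(X_S,\tilde Y)$ tends to zero as $t\to\infty$. It follows that $\beta_{YX\mid Z}$ is a nonconstant rational function of $\Sigma$. Its level set at $g(A)$ is null, and Fubini's theorem completes the proof. ∎

**Proof of Proposition 3.5.** Let $\mathcal M_1$ be the counterexample to Theorem 3.1(iv), with the variables other than $X,Y$ encoded as real numbers. It violates (ii). Since $X$, $Y$ and $Y(X',Z)$ are bounded in this model, we may truncate $f_X$ and $f_Y$.

Include the random switches of $\mathcal M_\lambda$ among its errors. The equations then do not depend on $\lambda$. The error law has a density $r_\lambda$ with respect to its value at $\lambda=\frac12$, and $r_\lambda$ is a polynomial in $\lambda$ of degree at most $|V|$. Using one regular conditional distribution under $\mathcal M_{1/2}$, put

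$$d_\lambda(x,z)=\mathrm E[r_\lambda\mid X=x,Z=z],\qquad n_\lambda(x,x',z)=\mathrm E[r_\lambda Y(x',z)\mid X=x,Z=z].$$

By Bayes' formula, (ii) holds in $\mathcal M_\lambda$ exactly when

$$n_\lambda(x',x',z)\,d_\lambda(x,z)-n_\lambda(x,x',z)\,d_\lambda(x',z)=0$$

$Q_\lambda$-almost everywhere. The left-hand side is a polynomial in $\lambda$ of degree at most $2|V|$.

The laws $Q_\lambda$ are equivalent for $0<\lambda<1$, and they dominate $Q_1$. If (ii) held for $2|V|+1$ values in $(0,1)$, the polynomial would vanish identically for $Q_{1/2}$-almost every $(x,x',z)$. Then (ii) would hold in $\mathcal M_1$, a contradiction. ∎
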